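\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\usepackage[ruled]{algorithm2e}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\rad}{\mathrm{rad}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\xhdr}[1]{\vspace{2mm}\noindent{\bf #1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Differentially Private Continual Release of Frequency Moments by Two Servers: Only the Even Moments Are Easy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Streaming sketches are useful in large part because they can be combined: two servers summarize their own streams, and the summaries reveal the $\ell_p$ distance between them. Under differential privacy this remains possible for a single release. Continual release of frequency moments, on the other hand, has been developed for one trusted server that sees all of the data.

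We study continual release of the $\ell_p$ frequency moment when insertions and deletions are split between two servers and the whole transcript must be private. For streams of length $T$ over a universe of size $n$, we show that a $(1+\eta)$-approximation with additive error $\poly(\log(Tn)/(\eta\varepsilon))$ is possible \emph{if and only if $p$ is a positive even integer}. For these $p$ we give a non-interactive protocol with near optimal space. For every other $p\ge0$, including the Hamming and $\ell_1$ distances, the optimal additive error is $T^{1/2\pm o(1)}$ once $\eta$ is a sufficiently small inverse power of $\log T$. This holds with unlimited interaction and space. Without interaction, the same error is necessary for every constant approximation factor, and even for a factor of $(\log T)^{\Omega(1)}$.

The lower bounds rest on a new inequality. For a suitable random counter, the squared correlations between any private transcript and the parities of the counter at $R$ timestamps sum to $R^{o(1)}$. We prove it by showing that a rotation of the tail of any superdiffusive planar walk can be detected, using evidence that accumulates over many scales.
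\end{abstract}

\section{Introduction}

In the continual release model of differential privacy (DP)~\cite{DNPR10,CSS11}, an algorithm publishes an estimate after every update, and the entire sequence of estimates must hide any single update. Epasto, Mao, Munoz Medina, Mirrokni, Vassilvitskii and Zhong~\cite{EMM23} showed that all frequency moments are easy in this model when the stream has only insertions. For every fixed $p\ge0$ they obtain a $(1+\eta)$-approximation with additive error $\poly(\log(Tn)/(\eta\varepsilon))$, in nearly the space needed without privacy.

Their method reduces the problem to private summing, and it has two parts. Frequent elements are handled by a noisy linear sketch. This part tolerates deletions, and different servers can run it separately and add their results. Rare elements are handled by a table that holds exact frequencies of sampled elements. This part needs a server that is trusted with the whole stream.

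Without privacy there is no such distinction, since every frequency moment has a linear sketch. We therefore ask whether the trusted server is necessary. The answer depends on $p$. If $p$ is a positive even integer, the table can be removed at polylogarithmic cost. For every other $p$, two servers cannot do substantially better than to publish fresh one-time sketches at regular intervals.

\xhdr{Motivating example: reconciling two logs.}
An advertising platform and an auditor each record a stream of events, labeled by user. They want a running estimate of how much their logs disagree. This could be the number of users with different counts ($p=0$) or the total discrepancy ($p=1$). Neither may disclose its log to the other. Without privacy, this is one of the original problems of the streaming literature~\cite{FKSV02}. We show that private sketches can track the sum of \emph{squared} discrepancies with polylogarithmic additive error, while the other two statistics require additive error about $\sqrt T$.

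\subsection{Computational Model}

There are two servers, Alice and Bob, and a universe $\mathcal U=[n]$. At each timestamp $t\in[T]$, each server receives an insertion of an element, a deletion of an element, or $\perp$. The vector $f^{(t)}\in\Z^n$ counts insertions minus deletions, over both servers, up to time $t$. The goal is to estimate
\[
F_p(f^{(t)})=\sum_{i\in\mathcal U}|f^{(t)}_i|^p\qquad(\text{with }0^0=0)
\]
at every timestamp. If Alice only inserts and Bob only deletes, this measures the distance between two insertion-only streams. All our lower bounds hold in that special case.

The servers write on a public board, which also holds any shared random coins. Estimates are computed from the board. Its final content is the \emph{transcript}, and the transcript must be DP.
\begin{itemize}
\item \textbf{Interactive Model:} A message may depend on the sender's stream so far, on its private coins, and on everything on the board.
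\item \textbf{Non-interactive Model:} A message may not depend on the other server's messages. Each server thus publishes its own private sketch.
\end{itemize}
Streams are fixed in advance. A protocol gives an \emph{$(\alpha,\gamma)$-approximation} if, on every input, with probability at least $0.9$ all its estimates satisfy $F_p(f^{(t)})/\alpha-\gamma\le\hat F^{(t)}\le\alpha F_p(f^{(t)})+\gamma$.

\subsection{Our Results and Comparison to Prior Work}

The exponent $p\ge0$ is a constant. We call $p$ \emph{even} if $p\in\{2,4,6,\dots\}$, so $p=0$ is not even.

\subsubsection{Two-Server Continual Release Algorithms}

\begin{theorem}[Upper bounds, informal version of Theorem~\ref{thm:upper}]\label{thm:i-upper}
Let $L=\log(Tn)/(\eta\varepsilon)$. There is a non-interactive $\varepsilon$-DP protocol that gives
\begin{enumerate}
\item a $(1+\eta,\poly(L))$-approximation in space $n^{1-2/p}\poly(L)$, if $p$ is even;
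\item a $(1+\eta,\sqrt T\,\poly(L))$-approximation, for every other $p$.
\end{enumerate}
\end{theorem}

The space in the first item is optimal up to $\poly(L)$ factors even without privacy~\cite{BJKS04}. The case $p=2$ follows from the linear sketches in~\cite{EMM23,ACS26}. For even $p\ge4$ we know of no earlier guarantee of this form with deletions, even for a single server.

\subsubsection{Two-Server Continual Release Lower Bounds}

In the following statements $\varepsilon$ is any constant, $\delta\le T^{-2}$, and $n\ge\sqrt T$. Space and communication are unrestricted, and the servers may see their entire streams in advance.

\xhdr{Interactive protocols.}
Our main result shows that the second item of Theorem~\ref{thm:i-upper} is tight.

\begin{theorem}[Interactive lower bound, informal version of Theorem~\ref{thm:inter}]\label{thm:i-inter}
If $p$ is not even and $\eta\le(\log T)^{-2p-3}$, then every $(\varepsilon,\delta)$-DP protocol that gives a $(1+\eta,\gamma)$-approximation has $\gamma\ge T^{1/2-o(1)}$.
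\end{theorem}

So the guarantee of~\cite{EMM23} extends to this model exactly when $p$ is even. The closest earlier lower bound is due to McGregor et al.~\cite{MMP10}. They show that two parties need additive error $\tilde\Omega(\sqrt n)$ for the Hamming distance. The distance in their instances is $\Theta(n)$, so the bound disappears once relative error $\eta\gg n^{-1/2}$ is allowed. Indeed, a single release is possible with polylogarithmic additive error (see~\cite{PS21} and Remark~\ref{rem:oneshot}). The $\Omega(T^{1/4})$ single-server bound of Jain et al.~\cite{JKR23} for distinct elements also concerns purely additive error.

\xhdr{Non-interactive protocols.}
Without interaction, a much weaker approximation is just as hard.

\begin{theorem}[Non-interactive lower bound, informal version of Theorem~\ref{thm:noninter}]\label{thm:i-non}
If $p$ is not even, there is $c>0$ such that every non-interactive $(\varepsilon,\delta)$-DP protocol that gives a $((\log T)^c,\gamma)$-approximation has $\gamma\ge T^{1/2-o(1)}$. This holds even if Bob publishes his stream in the clear.
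\end{theorem}

Aamand, Chen and Silwal~\cite{ACS26} use private counters to estimate the number of distinct elements under deletions, with polylogarithmic multiplicative and additive error. They observe that such techniques seem unable to reach a constant factor. Theorem~\ref{thm:i-non} proves this for noisy linear sketches when frequencies may be negative (Remark~\ref{rem:linear}).

With one trusted server and $T=\poly(n)$, Cohen, Gribelyuk, Manurangsi and Stemmer~\cite{CGMS26} obtain any superconstant factor with additive error $n^{o(1)}$. Theorem~\ref{thm:i-non} shows that no private sketches that can be combined across servers achieve their guarantee.

\xhdr{Scope.}
The lower bounds are information-theoretic, so they do not rule out cryptographic secure computation. They use frequency differences of both signs. We do not determine the optimal error of interactive protocols for constant $\eta$.

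\subsection{Our Techniques}

\xhdr{Even moments via independent copies.}
We keep the split into high and low frequencies from~\cite{EMM23}, and the level sets of Indyk and Woodruff~\cite{IW05}. A small frequency $v$ cannot be read from a noisy counter. However, the product of $p$ independent noisy copies has mean $v^p$, which equals $|v|^p$ when $p$ is even.

\xhdr{Planting a parity.}
In our hard instance each server has $m$ random counters, observed at $R$ checkpoints. At one hidden checkpoint we make the parities of Alice's and Bob's counters agree. This changes $F_p$ by an inverse polylogarithmic fraction unless $p$ is even. A protocol can notice the agreement only if its transcript carries information about the parities at that checkpoint. We show that a private transcript carries only $R^{o(1)}$ such information per counter, summed over all checkpoints. The planted checkpoint therefore stays hidden for $m$ up to $R^{1-o(1)}$, and $T\approx mR$.

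\xhdr{Detecting a twist.}
For a counter $X_1,\dots,X_R$, consider the planar walk with steps $c_te^{\ii\theta X_t}$, where the $c_t$ depend on the transcript. If the transcript predicts many of the phases, then for suitable $c_t$ this walk travels much farther than a random walk. Adding updates at time $t$ rotates all steps from $t$ on. We call this a \emph{twist}. By privacy, a twist changes the distribution of the walk by a bounded factor.

In a walk that travels far, adjacent pieces tend to be aligned, and a twist between two pieces disturbs their alignment. This gives only weak evidence of a twist. But the beginning of the second piece is itself a walk that travels far, and a twist anywhere in it disturbs the same alignment. We can thus recurse, so that a \emph{single} twist is tested at many scales and the evidence multiplies. The main difficulty is to normalize each test without losing a constant factor. We do so with a stopping rule that depends only on the walk before the twist.

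\xhdr{Large approximation factors.}
Without interaction, Bob can hold a noisy copy of Alice's vector at the hidden checkpoint. We choose two noise distributions with very different $p$-th moments whose Fourier transforms nearly agree around zero. The inequality above hides all the other Fourier frequencies.

\subsection{Related Work}

Continual release was introduced in~\cite{DNPR10,CSS11}. See~\cite{HL26} for recent lower bounds on summing and~\cite{GTZ26} for a general treatment of monotone statistics. Private sketches that can be merged after a single release appear in~\cite{PS21,HTC23}.

We take from~\cite{MMP10} the idea that independent inputs stay independent and unpredictable given a private transcript. Moment matching was used for distributed private distinct counting by Chen et al.~\cite{CGKM21}. Even exponents are also exceptional for the non-private subspace sketch problem~\cite{LWW21}, where an integral like the one in Lemma~\ref{lem:gap} appears. A twist is the pivot move from the simulation of self-avoiding walks~\cite{MS88}.

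\section{Preliminaries}

\subsection{Notation}
Hidden constants may depend on $p$. We write $\log$ for the binary logarithm and $\TV$ for total variation distance. For summable $\nu:\Z\to\mathbb R$, let $\hat\nu(\theta)=\sum_w\nu(w)e^{\ii\theta w}$. If $N$ is a power of two, the \emph{dyadic intervals} of $[N]$ are those obtained by repeated halving. A dyadic interval $I$ is \emph{internal} if $|I|>1$, and then $I_0$ and $I_1$ are its left and right halves. The vector $\mathbf 1_{\ge t}$ is the indicator of the positions from $t$ on.

\subsection{Differential Privacy}
Two inputs are \emph{neighboring} if they differ in one update of one server. We take transcripts to be discrete.

\begin{definition}
A protocol with transcript $\Pi$ is $(\varepsilon,\delta)$-DP if $\Pr[\Pi(\mathcal S)\in\mathcal O]\le e^\varepsilon\Pr[\Pi(\mathcal S')\in\mathcal O]+\delta$ for all neighboring $\mathcal S,\mathcal S'$ and all sets $\mathcal O$. It is $\varepsilon$-DP if this holds with $\delta=0$.
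\end{definition}
For inputs that differ in $k$ updates, the inequality holds with parameters $(k\varepsilon,ke^{k\varepsilon}\delta)$.

\subsection{Continual Release Summing and CountSketch}
\begin{theorem}[Binary tree mechanism~\cite{DNPR10,CSS11}]
For $\varepsilon'\in(0,1]$, the prefix sums of an integer stream can be released in $O(\log T)$ space, with additive noise that is independent of the stream. Changing one entry by $k$ changes output probabilities by a factor of at most $e^{|k|\varepsilon'}$. Each noise term has mean zero and variance $O(\log^3T/\varepsilon'^2)$. With probability $1-\xi$, all of them are $O(\log^{2.5}(T)\log(1/\xi)/\varepsilon')$.
\end{theorem}

\begin{theorem}[CountSketch~\cite{CCF02}]
There is a random linear sketch with $O(\log(n/\xi))$ rows of $O(k)$ counters that, with probability $1-\xi$, estimates all entries of $f$ within $\|f_{-k}\|_2/\sqrt k$. Here $f_{-k}$ is $f$ without its $k$ entries of largest magnitude. An update changes one counter per row by $\pm1$, and each estimate is a median of signed counters.
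\end{theorem}

\subsection{Probability Tools}
\begin{lemma}\label{lem:info}
Let $u$ be uniform on $\{0,1\}^m$, and let $Z,V_1,\dots,V_m$ be random variables. Suppose that for each $i$, the bit $u_i$ is independent of $(Z,(u_j)_{j\ne i})$ given $V_i$. Let $\iota=\sum_i\E\big[\E[(-1)^{u_i}\mid V_i]^2\big]$. Then the expected $\TV$ distance between the law of $u$ given $Z$ and the uniform law is at most $\sqrt{\iota/2}$.
\end{lemma}
\begin{proof}
The chain rule and data processing give $I(u;Z)=\sum_iI(u_i;Z,u_{<i})\le\sum_iI(u_i;V_i)$. This is at most $\iota$, since KL divergence is at most $\chi^2$ divergence. Now apply the inequalities of Pinsker and Jensen.
\end{proof}

\begin{lemma}[Debiasing; see~\cite{HIPS26}]\label{lem:debias}
Let $Z$ be discrete Laplace, with $\Pr[Z=j]\propto e^{-\varepsilon'|j|}$, and let $c=e^{-\varepsilon'}/(1-e^{-\varepsilon'})^2$. For bounded $h:\Z\to\mathbb R$, put $(\mathcal Dh)(w)=h(w)-c\,(h(w+1)-2h(w)+h(w-1))$. Then $\E(\mathcal Dh)(v+Z)=h(v)$ for all $v\in\Z$.
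\end{lemma}
\begin{proof}
The characteristic function of $Z$ is $1/(1+c(2-2\cos\theta))$, the reciprocal of the Fourier multiplier of $\mathcal D$.
\end{proof}

\section{Continual Released Frequency Moments with Two Servers}

In this section we prove the upper bounds. Let $\varepsilon\le1$, $\eta\le1/2$, and $L=C\log(Tn)/(\eta\varepsilon)$ for a large constant $C$. We may assume $L\le T$, since otherwise the estimate $0$ is good enough. Set
\[
\varepsilon'=L^{-4},\qquad \sigma=L^8,\qquad \tau=L^{14},\qquad Q=\tau^{p+2}.
\]
Let $M$ be the least power of $4$ with $M\ge(QL^2)^4$, and let $B=M^{3/2}$.

Let $\psi(w)=\min(1,\max(0,2-|w|))$. The \emph{scales} are the numbers $s\in\{\tau,2\tau,4\tau,\dots\}$ with $s\le2T$. For $|w|\le2T$ we have $|w|^p=h(w)+\sum_sg_s(w)$, where
\[
h(w)=|w|^p\psi(w/\tau),\qquad g_s(w)=|w|^p\big(\psi(w/2s)-\psi(w/s)\big).
\]

Algorithm~\ref{alg} uses a guess $\Phi$ for $F_p$. The smallest guess $\Phi_{\min}$ is $M$ if $p$ is even. Otherwise it is the least power of two that is at least $M\sqrt T$. We double the guess until it is at least $(2T)^{p+1}$, and run $O(\log T)$ independent copies for each guess. All hash functions are public, and each is pairwise independent.

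\begin{algorithm}[H]
\small
\caption{Two-Server $\ell_p$ Moment Estimation for a Guess $\Phi$}\label{alg}
\For{each scale $s$}{
Sample elements at rate $q_s$, the largest power of two that is at most $\min(1,Ms^p/\Phi)$.\\
Each server keeps a CountSketch of its sampled updates, with $k=\max(1,n^{1-2/p})L^{O(1)}$, and posts the counters by the binary tree mechanism with parameter $\varepsilon'$.\\
Add the two sketches, compute estimates $\hat f_i$, and let $\hat F_s=q_s^{-1}\sum_{i\text{ sampled}}g_s(\hat f_i)$.
}
Let $N=\Phi/M$. Hash each element to a class $e\in[N]$ and, independently, to a bucket $j\in[B]$. Let $v_{e,j}$ be the sum of the frequencies in class $e$ and bucket $j$.\\
\eIf{$p$ is even}{
Each server posts its share of every $v_{1,j}$ by $p+1$ independent binary tree mechanisms with parameter $\varepsilon'$. Adding the shares gives $v_j^0,\dots,v_j^p$.\\
Let $\hat F_{\rm low}=N\sum_j\psi(v_j^0/\tau)\,v_j^1v_j^2\cdots v_j^p$.
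}{
At time $eN$, each server posts its share of every $v_{e,j}$ with discrete Laplace noise of parameter $\varepsilon'$. Adding the shares gives $\tilde v_j$. \hfill //$e\le T/N\le N$.\\
Let $\hat F_{\rm low}=N\sum_j(\mathcal D^2h)(\tilde v_j)$ for the latest posting, and $0$ before the first.
}
Output $\hat F_{\rm low}+\sum_s\hat F_s$.
\end{algorithm}

\begin{lemma}[DP guarantee]\label{lem:dp}
The joint transcript of all copies is $\varepsilon$-DP.
\end{lemma}
\begin{proof}
Fix the hash functions. The numbers of guesses, copies, scales and rows are each $O(\log(Tn))$, and in the last branch each class is posted at most once per copy. So changing one update affects $O(\log^4(Tn))$ counters or posted numbers, each by at most $2$. The total privacy loss is $O(\log^4(Tn))\,\varepsilon'\le\varepsilon$.
\end{proof}

In the next two subsections we fix one copy and one timestamp, and assume that $f=f^{(t)}$ satisfies $F_p(f)\le\Phi$. There are $(Tn)^{O(1)}$ counters. Hence with probability at least $1-1/L$, the noise is at most $\sigma$ in every CountSketch counter and every $v^0_j$. We condition on such values of these noises.

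\subsection{Analysis of High Frequency Elements}
\begin{lemma}\label{lem:high}
With probability $1-O(1/L)$, $\sum_s|\hat F_s-\sum_ig_s(f_i)|=O(\Phi/L)$.
\end{lemma}
\begin{proof}
Fix $s$. The function $g_s$ vanishes outside $s<|w|<4s$, lies between $0$ and $|w|^p$, and is $O(s^{p-1})$-Lipschitz. With exact frequencies, $\hat F_s$ would be unbiased. Its variance would be zero if $q_s=1$, and at most $(4s)^p\Phi/q_s=O(\Phi^2/M)$ otherwise. So the sampling error is at most $\Phi/L^3$, except with probability $O(L^{-2})$.

Let $f'$ be the sampled vector. Except with probability $L^{-2}$, we have $F_p(f')\le L^2q_s\Phi\le L^2Ms^p$. The quantity $\|f'_{-k}\|_2/\sqrt k$ is zero if $p=0$ and $k\ge F_0(f')$. It is at most $(F_p(f')/k)^{1/p}$ if $0<p\le2$, and at most $n^{1/2-1/p}F_p(f')^{1/p}/\sqrt k$ if $p>2$. Our choice of $k$ makes it at most $s/L^6$. Since also $\sigma\le s/L^6$, every sampled $i$ has $|\hat f_i-f_i|\le2s/L^6$, except with probability $L^{-2}$.

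Only sampled elements with $|f_i|\ge s/2$ can then contribute an error. There are at most $2^pL^2q_s\Phi/s^p$ of them, and each contributes $O(s^p/(q_sL^6))$. Their total is $O(\Phi/L^4)$. Finally, there are at most $L$ scales.
\end{proof}

\subsection{Analysis of Low Frequency Elements}
\begin{lemma}\label{lem:low}
With probability $1-O(1/L)$, $|\hat F_{\rm low}-\sum_ih(f_i)|=O(\Phi/L)$.
\end{lemma}
\begin{proof}
Consider any vector $f$ with at most $2\Phi$ nonzero entries, any class $e$, and any function $h'$ with $h'(0)=0$ and $|h'|\le Q$. We claim that with probability $1-O(1/L)$,
\begin{equation}\label{eq:hash}
\Big|N\sum_jh'(v_{e,j})-\sum_ih'(f_i)\Big|\le\Phi/L.
\end{equation}
Without collisions, the estimate is unbiased and has variance at most $2\Phi NQ^2=2\Phi^2Q^2/M$. The expected number of colliding pairs of nonzero entries in class $e$ is at most $2M^2/B=2\sqrt M$, and collisions cost at most $3QN$ per pair. The inequalities of Chebyshev and Markov give \eqref{eq:hash}. Our vector $f$ qualifies, because $F_0(f)\le F_p(f)\le\Phi$.

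\xhdr{Case 1, $p$ is even:}
Given the hash functions, the $B$ summands of $\hat F_{\rm low}/N$ are independent. A summand is zero unless $|v_{1,j}|\le3\tau$, so its second moment is at most $(9\tau^2+\sigma^2)^p\le Q^2$. The standard deviation of $\hat F_{\rm low}$ is thus at most $NQ\sqrt B\le\Phi/L^2$.

The mean of summand $j$ is $\psi(v_j^0/\tau)(v_{1,j})^p$. This differs from $h(v_{1,j})$ by at most $(\sigma/\tau)h'(v_{1,j})$, where $h'(w)=|w|^p\mathbf 1_{|w|\le3\tau}$. Applying \eqref{eq:hash} to $h$ and to $h'$ proves the lemma in this case.

\xhdr{Case 2, $p$ is not even:}
At most $2N$ updates have arrived since the latest posting, or since the start if there was none. They change $\sum_ih(f_i)$ by at most $4QN\le\Phi/L$. At the time of the posting there were at most $\Phi+2N\le2\Phi$ nonzero entries. By Lemma~\ref{lem:debias}, applied twice, the summands have means $h(v_{e,j})$. They are independent and have magnitude $O(\varepsilon'^{-4}\tau^p)\le Q$. So the standard deviation is again at most $\Phi/L^2$, and \eqref{eq:hash} finishes the proof.
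\end{proof}

\subsection{Putting High and Low Frequencies Together}
\begin{theorem}[Two-server continual release of $\ell_p$ moments]\label{thm:upper}
Let $p\ge0$, $\varepsilon\in(0,1]$ and $\eta\in(0,1/2]$. There is a non-interactive $\varepsilon$-DP protocol that gives a $(1+\eta,\gamma)$-approximation to $F_p$. If $p$ is even, then $\gamma=L^{O(1)}$ and the space is $n^{1-2/p}L^{O(1)}$. Otherwise $\gamma=\sqrt T\,L^{O(1)}$.
\end{theorem}
\begin{proof}
Privacy is Lemma~\ref{lem:dp}. For each guess take the median of its copies. By Lemmas~\ref{lem:high} and~\ref{lem:low}, a Chernoff bound and a union bound, the following holds with probability at least $0.9$. For all $t$ and all guesses $\Phi\ge F_p(f^{(t)})$, the median has error at most $\eta\Phi/10$.

At each timestamp start from the largest guess. While $\Phi>\Phi_{\min}$ and the median is at most $\Phi/4$, halve $\Phi$. This preserves $F_p\le\Phi$. Output the last median. At that point either $\Phi=\Phi_{\min}$ or $F_p\ge\Phi/5$, so the error is at most $\Phi_{\min}+\eta F_p/2$. For even $p$, all hash functions and counters fit in $n^{1-2/p}L^{O(1)}$ space.
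\end{proof}

\begin{remark}\label{rem:oneshot}
For a single release, the last branch of Algorithm~\ref{alg} only needs to post class $1$ at time $T$. Then $\Phi_{\min}=M$ suffices, and the additive error is $L^{O(1)}$ for every $p$.
\end{remark}

\section{Fourier Coefficients of a Continual Released Counter}

In this section we prove the inequality behind both lower bounds. Section~\ref{sec:twist} contains a deterministic statement about walks. Section~\ref{sec:fourier} turns it into a bound on Fourier coefficients, and Section~\ref{sec:streams} applies that bound to random streams. We fix a constant $a\in(0,1)$, which will later be taken arbitrarily small.

\subsection{Detecting a Twist}\label{sec:twist}

Fix $\zeta\in\mathbb C$ with $|\zeta|=1$ and $|1-\zeta|\ge1$. For $z\in\mathbb C^N$, let $A_j=z_1+\dots+z_j$, $A_0=0$, and $\rad(z)=\max_j|A_j|$. The \emph{twist} of $z$ at $t$ is
\[
z^{\langle t\rangle}=(z_1,\dots,z_{t-1},\zeta z_t,\dots,\zeta z_N).
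\]

\begin{definition}[Detector]
A detector of length $N$ and radius $b>0$ is a family of functions $w_1,\dots,w_N:\mathbb C^N\to[0,\infty)$ such that, for every $z$,
\begin{itemize}
\item[(D1)] $w_t(z)=0$ whenever $|A_{t-1}|>b$;
\item[(D2)] $\sum_tw_t(z^{\langle t\rangle})\le1$.
\end{itemize}
\end{definition}

If the law of $z$ is invariant under twists, then (D2) gives $\E\sum_tw_t(z)\le1$. So a large value of $\sum_tw_t(z)$ is evidence against invariance. Condition (D1) allows detectors to be nested.

\begin{lemma}[Amplification]\label{lem:detector}
There is a constant $C=C(a)$ with the following property. Let $H\ge1$ and $r\ge0$ be integers, let $N\le2^H$ be a power of two, and let $b>0$. Put $K_r=(CH)^{3r}$. Then there is a detector of length $N$ and radius $b$ such that
\begin{equation}\label{eq:strength}
\rad(z)\ge b\ge K_rN^{a/2}\|z\|_2\quad\Longrightarrow\quad\sum_tw_t(z)\ge(1+a/40)^r .
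\end{equation}
\end{lemma}

\begin{proof}
We fix $H$ and use induction on $r$. For $r=0$, take $w_1=1$ and $w_t=0$ for $t>1$. Now let $r\ge1$, and set
\[
\rho=a/90,\qquad B=400H/a,\qquad d=b/(C_1H^2),\qquad \kappa=|1-\zeta|/(1-\zeta).
\]
Here $C_1$ is large in terms of $a$, and $C$ will be large in terms of $a$ and $C_1$.

\xhdr{Testing one pair of pieces.}
For $y_0,y_1\in\mathbb C$, write $S=|y_0|^2+|y_1|^2$ and $e=S/(1+S)$, and define
\[
U(y_0,y_1)=\frac{2|y_0||y_1|+\re(\kappa y_1\bar y_0)}{1+S}.
\]
Then
\begin{equation}\label{eq:U}
\frac{|y_0||y_1|}{1+S}\le U(y_0,y_1)\le\frac{3|y_0||y_1|}{1+S}\le\frac32e,
\qquad
U(y_0,y_1)-U(y_0,\zeta y_1)=|1-\zeta|\frac{\re(y_1\bar y_0)}{1+S}.
\end{equation}
Suppose we add $x$ to the second argument, where $|x|\le2\rho|y_0|$. The numerator of $U$ grows by at most $6\rho S$, and the denominator stays at least $(1-2\rho)(1+S)$. Hence
\begin{equation}\label{eq:perturb}
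U(y_0,\zeta y_1+x)\le U(y_0,\zeta y_1)+12\rho e .
\end{equation}

\xhdr{The construction.}
For a dyadic interval $I$, let
\[
z_I=\sum_{t\in I}z_t,\qquad y_I=\frac{z_I}{d}\Big(\frac N{|I|}\Big)^{a/2}.
\]
If $I$ is internal, then $y_I=2^{-a/2}(y_{I_0}+y_{I_1})$. Let $S_I$, $e_I$ and $U_I$ be the values of $S$, $e$ and $U$ at $(y_{I_0},y_{I_1})$, and let
\[
\cost(I)=U(y_{I_0},\zeta y_{I_1})+12\rho e_I\le3e_I\le3 .
\]
Let $\mathcal F_j$ be the set of internal dyadic intervals contained in $[j]$. Let $j^*$ be the first $j$ such that $\sum_{I\in\mathcal F_j}\cost(I)\ge B$ or $|A_j|>b/2$, with $j^*=\infty$ if there is none. Call an internal $I$ \emph{active} if $\max I_0<j^*$. Whether $I$ is active depends only on the steps before $I_1$.

For each internal $I$, let $w^I$ be the detector on $I_1$ given by the induction hypothesis, with radius $\rho|z_{I_0}|$. If $z_{I_0}=0$, let $w^I=0$. Define
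\[
w_t(z)=\frac1{B+3H}\sum_{I\text{ active},\ t\in I_1}U_I\cdot w^I_t(z|_{I_1}).
\]

\xhdr{Proof of (D1).}
Suppose the term for $I$ is nonzero. Up to the end of $I_0$ the walk stays within $b/2$ of the origin, so $|z_{I_0}|\le b$. By (D1) for $w^I$, we get $|A_{t-1}|\le b/2+\rho b\le b$.

\xhdr{Proof of (D2).}
Fix $I$ and twist $z$ at some $t\in I_1$. This changes neither the activity of $I$, nor $y_{I_0}$, nor the choice of $w^I$. It replaces $z_{I_1}$ by $\zeta z_{I_1}+(1-\zeta)x$, where $x$ is the sum of the steps of $I_1$ before $t$. If $w^I_t$ is nonzero on the twisted sequence, then $|x|\le\rho|z_{I_0}|$. In that case \eqref{eq:perturb} shows that the twisted value of $U_I$ is at most $\cost(I)$, evaluated at the original $z$. Using (D2) for each $w^I$,
\[
\sum_tw_t(z^{\langle t\rangle})\le\frac1{B+3H}\sum_{I\text{ active}}\cost(I).
\]
The active intervals that end before $j^*$ have total cost less than $B$. All other active intervals contain $j^*$, so there are at most $H$ of them. This proves (D2).

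\xhdr{Proof of \eqref{eq:strength}.}
Assume $\rad(z)\ge b\ge K_rN^{a/2}\|z\|_2$. Then $j^*$ is finite. Write $\mathcal F=\mathcal F_{j^*}$, and note that all its members are active. Let $Y=\sum_t|y_{\{t\}}|^2=N^a\|z\|_2^2/d^2$. Then $Y\le C_1^2H^4/K_r^2$, so for large $C$,
\begin{equation}\label{eq:Y}
Y\le\frac{\rho^3}{HK_{r-1}^2}<1 .
\end{equation}

\emph{Step 1: the total cost of $\mathcal F$ is at least $B$.} By the definition of $j^*$, we may assume $|A_{j^*}|>b/2$. By \eqref{eq:Y}, every step has modulus less than $d$. Cut $[j^*]$ from left to right, closing a piece as soon as its sum has modulus at least $2Hd$. Every piece has sum of modulus less than $3Hd$, so at least $C_1H/6-1$ pieces are closed.

A closed piece is a union of at most $2H$ disjoint dyadic intervals, so it contains a dyadic $I$ with $|y_I|\ge1$. Take a minimal such $I$. It is internal by \eqref{eq:Y}. We have $|y_{I_0}|,|y_{I_1}|<1$ and $|y_{I_0}+y_{I_1}|\ge2^{a/2}$, so both moduli exceed $2^{a/2}-1\ge a/3$. By \eqref{eq:U}, $\cost(I)\ge a^2/27$. Summing over the closed pieces gives total cost at least $B$, if $C_1$ is large.

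\emph{Step 2: adjacent pieces are aligned on average.} For internal $I$,
\[
\ln(1+|y_I|^2)-\ln(1+|y_{I_0}|^2)-\ln(1+|y_{I_1}|^2)\le\ln\frac{1+|y_I|^2}{1+S_I}\le\frac{|y_I|^2-S_I}{1+S_I}.
\]
Sum over $I\in\mathcal F$. The left side telescopes, and is at least $-Y>-1$. Substituting $|y_I|^2=2^{-a}(S_I+2\re(y_{I_1}\bar y_{I_0}))$ gives
\[
\sum_{I\in\mathcal F}\frac{\re(y_{I_1}\bar y_{I_0})}{1+S_I}\ge\frac{2^a-1}2\sum_{I\in\mathcal F}e_I-1\ge\frac a3\sum_{I\in\mathcal F}e_I-1 .
\]
By \eqref{eq:U} and $1\le|1-\zeta|\le2$,
\begin{equation}\label{eq:gain}
\sum_{I\in\mathcal F}U_I\ge\sum_{I\in\mathcal F}\cost(I)+\Big(\frac a3-12\rho\Big)\sum_{I\in\mathcal F}e_I-2 .
\end{equation}

\emph{Step 3: the induction hypothesis applies to almost all of the weight.} Call $I\in\mathcal F$ \emph{good} if $z_{I_0}\ne0$ and
\[
|z_{I_1}|\ge\rho|z_{I_0}|\ge K_{r-1}|I_1|^{a/2}\big\|z|_{I_1}\big\|_2 .
\]
For good $I$, the induction hypothesis gives $\sum_tw^I_t(z|_{I_1})\ge(1+a/40)^{r-1}$.

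If $z_{I_0}=0$ or the first inequality fails, then $U_I\le3\rho e_I$. If the second inequality fails, then $|y_{I_0}|^2<\rho^{-2}K_{r-1}^2\sum_{t\in I_1}|y_{\{t\}}|^2$, and we use the bound $U_I\le3\rho e_I+|y_{I_0}|^2/\rho$. Each $t$ lies in at most $H$ intervals $I_1$, so by \eqref{eq:Y} the terms $|y_{I_0}|^2/\rho$ sum to at most $1$. Combining this with \eqref{eq:gain}, Step 1 and $e_I\ge\cost(I)/3$,
\[
\sum_{I\text{ good}}U_I\ge\sum_{I\in\mathcal F}\cost(I)+\frac a6\sum_{I\in\mathcal F}e_I-3\ge\Big(1+\frac a{18}\Big)B-3\ge\Big(1+\frac a{40}\Big)(B+3H).
\]
Therefore $\sum_tw_t(z)\ge(1+a/40)^r$.
\end{proof}

\subsection{From Detectors to Fourier Coefficients}\label{sec:fourier}

\begin{theorem}[Fourier coefficients of a private counter]\label{thm:fourier}
There is $c=c(a)>0$ such that the following holds for every sufficiently large power of two $R$. Let $X\in\Z^R$ and $V$ be discrete random variables. Let $k\in\Z$ and $\theta\in\mathbb R$ satisfy $|1-e^{\ii k\theta}|\ge1$. Suppose that for some $\lambda\in[1,R^{c/\log\log R}]$, all $t\in[R]$ and all sets $\mathcal O$,
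\begin{equation}\label{eq:shift}
\Pr[(X,V)\in\mathcal O]\le\lambda\Pr[(X+k\mathbf 1_{\ge t},V)\in\mathcal O]+R^{-2}.
\end{equation}
Then $\sum_{t=1}^R\E\big|\E[e^{\ii\theta X_t}\mid V]\big|^2\le9R^{2a}$.
\end{theorem}
\begin{proof}
Let $\beta_t=\E[e^{\ii\theta X_t}\mid V]$, $z_t=\bar\beta_te^{\ii\theta X_t}$ and $\zeta=e^{\ii k\theta}$. Then $\|z\|_2=\|\beta\|_2$ depends only on $V$. Adding $k\mathbf 1_{\ge t}$ to $X$ replaces $z$ by $z^{\langle t\rangle}$.

Apply Lemma~\ref{lem:detector} with $N=R$, $H=\log R$, $b=R^a\|\beta\|_2$, and the largest $r$ such that $K_r\le R^{a/2}$. If $\beta=0$, use $w=0$. Since $r=\Omega_a(\log R/\log\log R)$, the number $G=(1+a/40)^r$ is at least $6\lambda$ when $c$ is small.

Twists are bijections, so (D2) gives $w_t\le1$. Thus $\rad(z)w_t(z)\in[0,R]$, and \eqref{eq:shift} implies
\[
\E[\rad(z)w_t(z)]\le\lambda\,\E[\rad(z^{\langle t\rangle})w_t(z^{\langle t\rangle})]+1/R .
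\]
Sum over $t$, and use \eqref{eq:strength}, (D2) and $\rad(z^{\langle t\rangle})\le3\,\rad(z)$. We obtain
\[
G\,\E[\rad(z)\mathbf 1_{\rad(z)\ge b}]\le3\lambda\,\E\,\rad(z)+1 .
\]
It follows that $\E\,\rad(z)\le2\E b+1$. Finally,
\[
\E\|\beta\|_2^2=\E\sum_tz_t\le\E\,\rad(z)\le2R^a\big(\E\|\beta\|_2^2\big)^{1/2}+1,
\]
which gives $\E\|\beta\|_2^2\le9R^{2a}$.
\end{proof}

The exponent is optimal, since randomized response at a single checkpoint already contributes a constant to the sum for $\theta=\pi$.

\subsection{Random Streams}\label{sec:streams}

From now on $\varepsilon$ is a constant, $\delta\le T^{-2}$, $n\ge\sqrt T$, $a$ is small in terms of $p$, and $T$ is large. Let $R$ be the largest power of two with $R\le\sqrt T$, and put
\[
H=\log R,\qquad D=\lceil R^a\rceil,\qquad K=3D.
\]
We use $m\le R^{1-3a}$ elements. For each $i\in[m]$ and each dyadic $I\subseteq[R]$, draw $\omega_{i,I}\sim\mathrm{Bin}(H^3,1/2)$ independently. Let $X_{i,0}=0$ and
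\[
X_{i,t}=Kt+\sum_{I\ni t}\omega_{i,I}\qquad(t\in[R]).
\]
Thus the data itself has the form of binary tree noise. The variable $X_{i,t}-Kt$ is $\mathrm{Bin}((H+1)H^3,1/2)$. It lies in $[0,D]$ and has uniform parity. We call $X_i=(X_{i,t})_t$ a \emph{row}.

Alice's stream has $R$ rounds, and each round reserves $2K$ timestamps for each element. In round $t$, the first $X_{i,t}-X_{i,t-1}\in[0,2K]$ timestamps of element $i$ insert $i$. All other timestamps hold $\perp$. This fits because $2KmR\le T$. \emph{Checkpoint $t$} is the end of round $t$.

\begin{lemma}\label{lem:rows}
Let $\Pi$ be an $(\varepsilon,\delta)$-DP function of Alice's stream. Let $V_i$ consist of $\Pi$ and all rows other than $X_i$, and let $\beta_{i,t}(\theta)=\E[e^{\ii\theta X_{i,t}}\mid V_i]$. If $H^{-1/2}\le|\theta|\le\pi$, then $\sum_t\E|\beta_{i,t}(\theta)|^2\le9R^{2a}$.
\end{lemma}
\begin{proof}
Let $k=\lceil\pi/(3|\theta|)\rceil\le2\sqrt H$, so that $|1-e^{\ii k\theta}|\ge1$. We verify \eqref{eq:shift} for $(X_i,V_i)$. Fix $t$ and the other rows. Partition $[t,R]$ into at most $H$ dyadic intervals. Call the vector $\omega=(\omega_{i,I})_I$ typical if its entries on these intervals are within $2H^2$ of $H^3/2$. By Hoeffding's inequality, $\omega$ is typical except with probability $2He^{-8H}$.

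Let $\omega'$ be obtained from a typical $\omega$ by subtracting $k$ from these entries. In this range, consecutive binomial probabilities have ratio $1+O(1/H)$. Hence $\Pr[\omega]\le e^{O(k)}\Pr[\omega']$. Also $X_i(\omega)=X_i(\omega')+k\mathbf 1_{\ge t}$, and the two streams differ in exactly $k$ updates, all in round $t$.

Apply group privacy to each such pair and sum over $\omega$. This gives \eqref{eq:shift} with $\lambda=e^{O(k)+\varepsilon k}=e^{O(\sqrt H)}$ and additive term $ke^{k\varepsilon}\delta+2He^{-8H}\le R^{-2}$. So Theorem~\ref{thm:fourier} applies.
\end{proof}

\section{Lower Bound for Interactive Protocols}

In this section we prove Theorem~\ref{thm:i-inter}. Let $m=\lfloor R^{1-3a}\rfloor$. Under the distribution $\mathcal P$, Alice has the stream of Section~\ref{sec:streams}. Bob has an independent stream of the same kind, with rows $Y_i$ and with deletions in place of insertions. The frequency of $i$ at checkpoint $t$ is $X_{i,t}-Y_{i,t}$. Let $\mathcal P_t$ be $\mathcal P$ conditioned on all frequencies at checkpoint $t$ being even.

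\begin{lemma}[The planted checkpoint is hidden]\label{lem:hidden}
For every $(\varepsilon,\delta)$-DP protocol there is $t\in[R]$ such that its transcripts under $\mathcal P$ and $\mathcal P_t$ have $\TV$ distance $o(1)$.
\end{lemma}
\begin{proof}
The probability of a transcript is a function of Alice's input times a function of Bob's input. So under $\mathcal P$, the inputs remain independent given the transcript $\Pi$. Let $P$ and $Q$ be the conditional laws, given $\Pi$, of the parity vectors of $(X_{i,t})_i$ and $(Y_{i,t})_i$. By Bayes' rule and the Cauchy--Schwarz inequality,
\[
\frac{\Pr_{\mathcal P_t}[\Pi]}{\Pr_{\mathcal P}[\Pi]}=2^m\sum_{u\in\{0,1\}^m}P(u)Q(u)\ge\Big(\sum_u\sqrt{P(u)Q(u)}\Big)^2\ge(1-\TV(P,Q))^2 .
\]
The distance between the transcripts is the expectation, under $\mathcal P$, of the positive part of one minus this ratio. It is therefore at most $2\,\E\,\TV(P,Q)$.

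After averaging over either server's independent stream, $\Pi$ is an $(\varepsilon,\delta)$-DP function of the other stream. Apply Lemma~\ref{lem:rows} with $\theta=\pi$ to all $2m$ rows. For some $t$, the sum of $\E|\beta_{i,t}(\pi)|^2$ over these rows is at most $18mR^{2a-1}=o(1)$. By Lemma~\ref{lem:info}, both $P$ and $Q$ are then at expected distance $o(1)$ from uniform.
\end{proof}

The next lemma uses the classical Fourier formula for absolute moments~\cite{vB65}. It is the only place in this section where $p$ must not be even.

\begin{lemma}[Parity changes the moment]\label{lem:gap}
Suppose $p$ is not even. Let $W$ be the difference of two independent $\mathrm{Bin}(d,1/2)$ variables, with $2d>p$. Then $\Delta=\E[(-1)^W|W|^p]$ satisfies $|\Delta|=\Omega(d^{-1/2})$.
\end{lemma}
\begin{proof}
Let $\nu(w)=(-1)^w\Pr[W=w]$, so $\hat\nu(\theta)=\sin^{2d}(\theta/2)$. If $p=0$, then $\Delta=\hat\nu(0)-\nu(0)=-\binom{2d}d4^{-d}$, as required.

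Let $p>0$, and let $q$ be the sum of the terms of degree less than $p$ in the Taylor series of the cosine. Since $p$ is not even, the integral $C_p=\int_0^\infty(\cos x-q(x))x^{-1-p}\,dx$ converges. It is nonzero because the Taylor remainders of the cosine have constant sign. By scaling,
\[
C_p|w|^p=\int_0^\infty(\cos(w\theta)-q(w\theta))\,\theta^{-1-p}\,d\theta .
\]
The function $\hat\nu$ vanishes to order $2d$ at zero, so $\sum_w\nu(w)q(w\theta)=0$. Summing against $\nu$ gives
\[
C_p\Delta=\int_0^\infty\sin^{2d}(\theta/2)\,\theta^{-1-p}\,d\theta .
\]
The integrand is nonnegative, and it is $\Omega(1)$ when $|\theta-\pi|\le d^{-1/2}$.
\end{proof}

\begin{theorem}[Interactive lower bound]\label{thm:inter}
Fix $\varepsilon>0$ and $p\ge0$ that is not even. Let $\delta\le T^{-2}$, $n\ge\sqrt T$ and $\eta\le(\log T)^{-2p-3}$. Every $(\varepsilon,\delta)$-DP two-server protocol that gives a $(1+\eta,\gamma)$-approximation to $F_p$ has $\gamma\ge T^{1/2-o(1)}$.
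\end{theorem}
\begin{proof}
Take $t$ from Lemma~\ref{lem:hidden}. Under $\mathcal P$, the frequencies at checkpoint $t$ are independent copies of $W$ from Lemma~\ref{lem:gap}, with $d=(H+1)H^3$. So $A=\E|W|^p=O(H^{2p})$ and $|\Delta|=\Omega(H^{-2})$. Under $\mathcal P_t$, they are independent copies of $W$ conditioned to be even, and their $p$-th absolute moment is $A+\Delta$.

Each term of $F_p$ is at most $d^p=H^{O(1)}$. By Chebyshev's inequality, with probability $1-o(1)$ the value $F_p/m$ is within $o(|\Delta|)$ of $A$ under $\mathcal P$, and of $A+\Delta$ under $\mathcal P_t$. Also $\eta(A+|\Delta|)=o(|\Delta|)$.

Suppose $\gamma\le m|\Delta|/4$. Then comparing the estimate at checkpoint $t$ with $m(A+\Delta/2)$ identifies the distribution with probability $0.9-o(1)$. This contradicts Lemma~\ref{lem:hidden}. Hence $\gamma=\Omega(R^{1-3a}/H^2)$, and $a$ was arbitrarily small.
\end{proof}

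\section{Extension to Large Approximation Factors without Interaction}\label{sec:non}

In this section we prove Theorem~\ref{thm:i-non}. Let $m=\lfloor R^{1-(3p+8)a}\rfloor$. Alice has the stream of Section~\ref{sec:streams}. Now $\Pi$ denotes her messages together with the public coins. We first choose the noise in Bob's copy of her vector.

\begin{lemma}[Matching low Fourier frequencies]\label{lem:match}
Suppose $p$ is not even. There is $c_p>0$, depending only on $p$, such that for large $T$ there are distributions $\mu_0,\mu_1$ on $[-2D,2D]\cap\Z$ with the following properties.
\begin{enumerate}
\item Both give mass at least $D^{-p-3}$ to every point of this range.
\item $|\hat\mu_0(\theta)-\hat\mu_1(\theta)|\le1/R$ whenever $|\theta|\le H^{-1/2}$.
\item The moments $A_b=\sum_w|w|^p\mu_b(w)$ satisfy $A_1=\Omega(1)$ and $A_0\le H^{-c_p}A_1$.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app}.

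Fix a checkpoint $t$. For each $i$, draw a fair bit $u_i$, and let $\tilde y_i=X_{i,t}+W_i$ with $W_i\sim\mu_{u_i}$. These draws are independent across $i$ and independent of $(X,\Pi)$. With $V_i$ as in Lemma~\ref{lem:rows}, put
\[
\iota_t=\sum_i\E\big[\E[(-1)^{u_i}\mid V_i,\tilde y_i]^2\big].
\]

\begin{lemma}\label{lem:iota}
For some $t$ we have $\iota_t\le10mD^{p+3}R^{2a-1}$.
\end{lemma}
\begin{proof}
Let $P$ be the law of $X_{i,t}-Kt$ given $V_i$, which is supported on $[0,D]$. By Bayes' rule, term $i$ of $\iota_t$ equals
\[
\E\sum_y\frac{(P*(\mu_0-\mu_1))(y)^2}{2\,(P*(\mu_0+\mu_1))(y)} .
\]
The distributions constructed in Appendix~\ref{app} agree outside $[-D,D]$. So the numerator vanishes unless $y\in[-D,2D]$, and for those $y$ the denominator is at least $4D^{-p-3}$. By Parseval's identity the term is at most
\[
\frac{D^{p+3}}4\cdot\frac1{2\pi}\int_{-\pi}^{\pi}\E|\beta_{i,t}(\theta)|^2\,|\hat\mu_0(\theta)-\hat\mu_1(\theta)|^2\,d\theta .
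\]
Sum the integrand over $t$. For $|\theta|\ge H^{-1/2}$ the sum is at most $36R^{2a}$, by Lemma~\ref{lem:rows}. For the other $\theta$ it is at most $1/R$, by Lemma~\ref{lem:match}. Now sum over $i$ and choose the best $t$.
\end{proof}

Fix this $t$. Switching from $\mu_0$ to $\mu_1$ one element at a time would lose a factor of $\sqrt m$. To switch many elements at once, we withhold a small fraction of Alice's counters from Bob.

Let $J=\lceil D^{p+1}\rceil$, and give each element an independent uniform label $\ell_i\in\{0,\dots,J\}$. For $0\le j\le J$, the distribution $\mathcal H_j$ draws $y\in\Z^m$ as follows:
\[
y_i=\begin{cases}Kt&\text{if }\ell_i=0,\\ X_{i,t}+W_i\text{ with }W_i\sim\mu_1&\text{if }1\le\ell_i\le j,\\ X_{i,t}+W_i\text{ with }W_i\sim\mu_0&\text{if }\ell_i>j.\end{cases}
\]

\begin{lemma}\label{lem:hybrid}
The laws of $(\Pi,y)$ under $\mathcal H_0$ and $\mathcal H_J$ have $\TV$ distance $o(1)$.
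\end{lemma}
\begin{proof}
We compare $\mathcal H_{j-1}$ and $\mathcal H_j$. Condition on the set $G=\{i:\ell_i\in\{0,j\}\}$ and on the labels outside $G$. Draw $y_i$ for $i\notin G$, which is done in the same way under both distributions. Draw $(u_i,\tilde y_i)$ for $i\in G$ as above. Let $Z=(\Pi,(y_i)_{i\notin G},(\tilde y_i)_{i\in G})$.

Given $(Z,v)$ with $v\in\{0,1\}^G$, complete $y$ by setting $y_i=\tilde y_i$ if $v_i=0$ and $y_i=Kt$ if $v_i=1$. The choice $v=u$ produces $\mathcal H_{j-1}$, and the choice $v=\mathbf 1-u$ produces $\mathcal H_j$. Apply Lemma~\ref{lem:info} with the variables $(V_i,\tilde y_i)$. It shows that both $(Z,u)$ and $(Z,\mathbf 1-u)$ are within $\sqrt{\iota_t/2}$ of $Z$ paired with an independent uniform vector.

Summing over $j$, the distance is at most $J\sqrt{2\iota_t}$. By Lemma~\ref{lem:iota}, its square is $O(mR^{(3p+7)a-1})=o(1)$.
\end{proof}

\begin{theorem}[Non-interactive lower bound]\label{thm:noninter}
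Fix $\varepsilon>0$ and $p\ge0$ that is not even. Let $\delta\le T^{-2}$, $n\ge\sqrt T$ and $1\le\alpha\le(\log T)^{c_p/3}$. Consider a non-interactive protocol in which Alice's messages, together with the public coins, are $(\varepsilon,\delta)$-DP. If it gives an $(\alpha,\gamma)$-approximation to $F_p$, then $\gamma\ge T^{1/2-o(1)}$.
\end{theorem}
\begin{proof}
Since $0\le y_i\le2Kt$, we can give Bob a stream, determined by $y$, that deletes each $i$ exactly $y_i$ times by checkpoint $t$. The estimate at that checkpoint is a randomized function of $(\Pi,y)$.

The terms $|X_{i,t}-y_i|^p$ are independent and at most $(2D)^p$. The elements with label $0$ contribute at most $m/D$ in expectation. By Chebyshev's inequality, with probability $1-o(1)$ we have $F_p\le2mH^{-c_p}A_1$ under $\mathcal H_0$, and $F_p\ge mA_1/2$ under $\mathcal H_J$.

Suppose $\gamma\le mA_1/(8\alpha)$. Note that $\alpha^2H^{-c_p}=o(1)$. So with probability $0.9-o(1)$, the estimate is at most $mA_1/(4\alpha)$ under $\mathcal H_0$ and at least $3mA_1/(8\alpha)$ under $\mathcal H_J$. This contradicts Lemma~\ref{lem:hybrid}. Hence $\gamma=\Omega(m/\alpha)$, and $a$ was arbitrarily small.
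\end{proof}

\begin{remark}[Noisy linear sketches]\label{rem:linear}
Suppose a single-server algorithm post-processes a random matrix $\mathbf M$ and the sequence $\mathbf Mf^{(t)}+N^{(t)}$. Assume that the noise $N$ is independent of the stream, and that the matrix and the sequence are jointly DP. Alice can post this data for her own stream, and anyone can add the sketch of Bob's public stream. Interleaving the two streams only doubles $T$. So Theorem~\ref{thm:noninter} applies to every such algorithm for streams with insertions and deletions.
\end{remark}

\appendix
\section{Missing Details of Section~\ref{sec:non}}\label{app}
\subsection{Proof of Lemma~\ref{lem:match}}
\begin{proof}
Let $r=\lfloor p/2\rfloor$, $\ell=\lfloor H^{1/4}\rfloor$ and $\Lambda=\ell^2$. Write $[\![x]\!]$ for the average of the unit masses at $x$ and $-x$.

\xhdr{Cancelling low moments.}
Lagrange interpolation at $0^2,1^2,\dots,r^2$ gives coefficients $b_j=O(\ell^{2r})$ such that $q(\ell^2)=\sum_{j=0}^rb_jq(j^2)$ for every polynomial $q$ of degree at most $r$. The symmetric signed measure
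\[
\nu_0=[\![\ell]\!]-\sum_{j=0}^rb_j[\![j]\!]
\]
therefore annihilates all polynomials of degree at most $2r+1$. It also satisfies $\sum_w|w|^{2r+2}|\nu_0(w)|=O(\ell^{2r+2})$.

\xhdr{Removing low Fourier frequencies.}
Fix a smooth even function $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Its inverse Fourier transform $\varphi$ is a real Schwartz function. On $[-\pi,\pi]$, the sequence $\varphi_\Lambda(w)=\Lambda^{-1}\varphi(w/\Lambda)$ has transform $\chi(\Lambda\theta)$. Let $\nu=\nu_0-\nu_0*\varphi_\Lambda$. Then $\hat\nu(\theta)=0$ for $|\theta|\le1/\Lambda$, and $1/\Lambda\ge H^{-1/2}$.

Expand $\varphi_\Lambda(w-x)$ in $x$ to degree $2r+1$, for $|x|\le\ell\le\Lambda$. Since $\nu_0$ annihilates the Taylor polynomial, for every constant $s$ we get
\begin{equation}\label{eq:tail}
|(\nu_0*\varphi_\Lambda)(w)|=O_s\big(\ell^{2r+2}\Lambda^{-2r-3}(1+|w|/\Lambda)^{-s}\big).
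\end{equation}
So the $p$-th absolute moment of $|\nu_0*\varphi_\Lambda|$ is $O(\ell^{2r+2}\Lambda^{p-2r-2})=O(\ell^{p-(2r+2-p)})$. The $p$-th absolute moment of $\sum_j|b_j|[\![j]\!]$ is zero if $r=0$. If $r\ge1$ it is $O(\ell^{2r})$, and then $2r<p$ because $p$ is not even. Thus for some $c>0$ depending only on $p$,
\begin{equation}\label{eq:main}
\sum_w|w|^p\,\big|\nu(w)-[\![\ell]\!](w)\big|=O(\ell^{p-c}).
\end{equation}

\xhdr{Truncating and normalizing.}
Move all the signed mass of $\nu$ outside $[-D,D]$ to the point $0$. This preserves \eqref{eq:main} and the total mass, which is zero. By \eqref{eq:tail} with $s$ large in terms of $a$, it changes $\hat\nu$ by at most $R^{-2}$.

The positive and negative parts $\nu_+,\nu_-$ have the same mass $Z$. By \eqref{eq:main} we have $Z\ge1/2$, and by construction $Z=O(\ell^{2r})=O(\ell^p)$. Let $\upsilon$ be uniform on $[-2D,2D]\cap\Z$, and define
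\[
\mu_1=(1-D^{-p-1})\frac{\nu_+}Z+D^{-p-1}\upsilon,\qquad
\mu_0=(1-D^{-p-1})\frac{\nu_-}Z+D^{-p-1}\upsilon .
\]
These distributions agree outside $[-D,D]$ and satisfy the first two properties. By \eqref{eq:main}, $A_1\ge(1-o(1))\ell^p/Z=\Omega(1)$ and $A_0=O(\ell^{p-c}/Z)+O(1/D)$. The third property follows with $c_p=c/5$.
\end{proof}

\end{document}
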